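# Resonance widths in few-channel chaotic scattering: a diffusion equation in the transmission coefficients and the accuracy of the $M/2$ rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large GOE, GUE or GSE Hamiltonian coupled to a fixed number $M$ of open channels. We prove that the twice integrated distribution of resonance widths obeys a closed diffusion equation, whose spatial variables are the transmission coefficients. We use it to assess the conjecture of Fyodorov and Sommers that their GUE formula, with $M$ replaced by $M/2$, approximates the GOE distribution. When all transmission coefficients are below unity, this rule is never exact and gives a lower bound on the mean of every convex function of the width. The corresponding rule for the GSE gives an upper bound. The largest error in the twice integrated GOE distribution lies between $\frac14\ln(1+M/2)$ and $\frac12\ln 4M$.

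---

When a chaotic system is coupled to $M$ scattering channels, its levels turn into poles $\mathcal E_k-\frac i2\Gamma_k$ of the scattering matrix. The statistics of the widths $\Gamma_k$ are studied in nuclei, quantum dots and microwave cavities, see the review [1]. In the random matrix description they depend on the Dyson index $\beta$ and on the transmission coefficients $T_c$. With $\Delta$ the mean level spacing, we use the variables
$$y=\pi\Gamma/\Delta,\qquad \tau_c=2/T_c-1,\qquad b=\beta/2 .$$
For isolated resonances, perturbation theory gives $y=\sum_c\xi_c/\tau_c$. Here the $\xi_c$ are independent Porter–Thomas variables, that is, gamma variables of shape $b$ and mean one [2].

The crossover to overlapping resonances was found by Fyodorov and Sommers [3] for $\beta=2$ and equivalent channels:
$$\rho(y)=\frac1{2\Gamma(M)y^2}\int_{y(\tau-1)}^{y(\tau+1)}t^Me^{-t}\,dt. \tag{1}$$
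Arbitrary couplings were treated in [4]. The paper [3] ends with the conjecture that eq. (1) approximates the case $\beta=1$ if both $M$ and $y$ are halved. The substitution $t=y(\tau+u)$ shows that eq. (1) and this conjecture are both instances of the rule
$$y\ \text{ is distributed as }\ Y=\sum_{c=1}^M\frac{\xi_c}{\tau_c+u}, \tag{2}$$
where $u$ is uniform on $[-1,1]$ and independent of the $\xi_c$.

The rule was compared with numerical data in [5]. Sommers, Fyodorov and Titov [6] then obtained the exact GOE density as a threefold integral with an integrand of changing sign. They observed that for $M=2$, $T=1$ it exceeds the conjectured density at $y=0$ by a factor $4/3$. They also noted that, for general $M$, even the mean width is hard to extract from their integral. Later work includes weak-coupling approximations [7], formulas for all three symmetry classes [1], and one-channel models for arbitrary $\beta$ [8]. As far as we know, none of it compares the true distribution with eq. (2), or one symmetry class with another, for general $M$ and $T_c$.

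Here we ask what singles out $\beta=2$ in eq. (2), and whether the error of the rule for other $\beta$ has a definite sign. We show that the width distribution is governed by a parabolic equation in $y$ and the $\tau_c$. The rule (2) satisfies this equation up to a positive term multiplied by $2-\beta$. The maximum principle then gives the sign of the error and, for the GOE, a bound on its size.

The resonances are the eigenvalues of
$$\mathcal H_{ef}=H-i\,\mathrm{diag}(\gamma_1,\dots,\gamma_M,0,\dots,0),\qquad\gamma_c>0,$$
where $H$ is an $N\times N$ Gaussian matrix with limiting level density $\bar\rho(X)=\sqrt{4-X^2}/2\pi$. *Throughout, either $\beta\in\{1,2,4\}$ and $M$ is arbitrary but fixed, or $M=1$ and $\beta>0$ is arbitrary.* In the second case $H$ is the tridiagonal model of [9]. For $\beta=4$ the matrices are self-dual and of double size, and each Kramers pair is counted once in spectra, ranks, traces and determinants.

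At an energy $|X|<2$ one has $\Delta=1/(N\bar\rho)$ and $\tau_c=(\gamma_c+\gamma_c^{-1})/(2\pi\bar\rho)$. The width distribution $\nu$ is defined by
$$\lim_{N\to\infty}\Big\langle\sum_kF\Big(\frac{2\pi(\mathcal E_k-X)}{\Delta},\frac{\pi\Gamma_k}{\Delta}\Big)\Big\rangle=\iint F(x,y)\,\frac{dx}{2\pi}\,\nu(dy) \tag{3}$$
for continuous $F$ of compact support in the closed upper half-plane. The existence of this limit is proved below. We work with
$$\Phi(y;\tau)=\int(y-t)_+\,\nu(dt),\qquad \Phi^*(y;\tau)=\langle(y-Y)_+\rangle , \tag{4}$$
so that the density of widths is $\partial_y^2\Phi$.

It is useful to regard the couplings as radial coordinates on a matrix ball. Consider the complex $M\times M$ matrices that are symmetric, arbitrary or self-dual for $\beta=1,2,4$ respectively. They form a space of dimension $d=M+bM(M-1)$. Let $\mathcal B$ be its ball $\|A\|<1$. By a *rotation* we mean $A\mapsto vAv'$, where $v$ is unitary and $v'$ is, respectively, its transpose, any unitary matrix, or its dual. Every $A$ can be rotated to the diagonal matrix of its singular values, which we write as $\sqrt{1-T_c}$. Symmetric functions of the $\tau_c$ are thus rotation invariant functions on $\mathcal B$.

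We need the following standard facts [10,11]. The map
$$\mathcal M_A(Z)=A+(1-AA^\dagger)^{1/2}Z(1+A^\dagger Z)^{-1}(1-A^\dagger A)^{1/2}$$
is an automorphism of $\mathcal B$ with inverse $\mathcal M_{-A}$. The singular values of $\mathcal M_{-A}(Z)$ are symmetric in $A,Z$, and do not change if the same automorphism is applied to both. The same therefore holds for
$$\ell(Z,A)=\ln|\det\mathcal M_{-A}(Z)|=\ln\left|\frac{\det(Z-A)}{\det(1-A^\dagger Z)}\right|. \tag{5}$$
On rotation invariant functions, the invariant Laplacian $L$ and the generator $D$ of the dilations $A\mapsto e^tA$ act as
$$L=\sum_c\Big[\partial_c(\tau_c^2-1)\partial_c+\beta\sum_{c'\ne c}\frac{\tau_c^2-1}{\tau_c-\tau_{c'}}\,\partial_c\Big],\qquad D=\sum_c(\tau_c^2-1)\partial_c , \tag{6}$$
where $\partial_c=\partial/\partial\tau_c$. This $L$ is the Dorokhov–Mello–Pereyra–Kumar (DMPK) operator of disordered wires.

Our starting point is an exact recursion in the circular version of the model [12]. Take $U$ from Dyson's circular ensemble of size $N$, let $\alpha=U_{11}$ be its $M\times M$ corner, and put
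$$S_N=w\big[\alpha+wU_{12}(1-wU_{22})^{-1}U_{21}\big],\qquad w=e^{i\zeta/N}. \tag{7}$$
The law of $S_N$ is invariant under rotations and under real shifts of $\zeta$. For $N\ge2M$ the polar decomposition [12] reads
$$U=\begin{pmatrix}v&0\\0&V\end{pmatrix}\begin{pmatrix}\sqrt R&i\sqrt{1-R}&0\\ i\sqrt{1-R}&\sqrt R&0\\0&0&1\end{pmatrix}\begin{pmatrix}v'&0\\0&V'\end{pmatrix}.$$
Here $R$ is diagonal, and $(v,v')$, $(V,V')$ are Haar distributed rotations, independent of $R$ and of each other. The matrix $V'V$ belongs to the circular ensemble of size $N-M$. Let $S_{N-M}$ be built from it by eq. (7), with the same $w$. Substitution gives $S_N=w\,v\mathcal M_{\sqrt R}(-S_{N-M})v'$. By rotation invariance,
$$S_N\overset{\text{law}}{=}w\,\mathcal M_\alpha(S_{N-M}), \tag{8}$$
with $\alpha$ independent of $S_{N-M}$. The corner $\alpha$ has a rotation invariant density, and
$$\langle\mathrm{Tr}\,\alpha^\dagger\alpha\rangle=\frac d{bN+1-b},\qquad\langle\|\alpha\|^4\rangle=O(N^{-2}). \tag{9}$$
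For $M=1$ and any $\beta$, eqs. (8) and (9) hold in the Killip–Nenciu model [13]. There the Verblunsky coefficients are independent, and the first has $|\alpha|^2\sim\mathrm{Beta}(1,b(N-1))$.

Uniformly in $Z$, the difference $\mathcal M_\alpha(Z)-Z$ is linear in $\alpha,\alpha^\dagger$ up to $O(\|\alpha\|^2)$. Since $\alpha$ is centred,
$$\langle\mathrm{Tr}\,S_N^\dagger S_N\rangle\le|w|^2\big(\langle\mathrm{Tr}\,S_{N-M}^\dagger S_{N-M}\rangle+C/N\big).$$
Iterating $\lfloor N/2M\rfloor$ times at $\zeta=iy$ gives the bound $C'/y+Me^{-y/M}+o(1)$. Therefore
$$\lim_{y\to\infty}\limsup_{N\to\infty}\langle\|S_N(iy)\|\rangle=0. \tag{10}$$

We next show that the two models have the same local limit, using Herglotz functions as in [14]. In the circular model put $K_N=i(1+S_N)(1-S_N)^{-1}$, which is the corner of $i(1+wU)(1-wU)^{-1}$. In the Gaussian model put
$$K_N(\zeta)=\frac{[(H-z)^{-1}]_{11}+X/2}{\pi\bar\rho},\qquad z=X+\frac{\zeta\Delta}{2\pi},$$
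and $S_N=(K_N-i)(K_N+i)^{-1}$. In the variable $\zeta$, the conjugated resonances solve $\det(K_N-\mathrm{diag}\,z_c)=0$, where $z_c=(X/2+i/\gamma_c)/(\pi\bar\rho)$. Equivalently,
$$\det(S_N(\zeta)-A)=0,\qquad A=\mathrm{diag}\,\frac{z_c-i}{z_c+i}. \tag{11}$$
This $A$ has singular values $\sqrt{1-T_c}$, and $\mathrm{Im}\,\zeta=\pi\Gamma/\Delta$.

We quote three results.

1. In both models the poles $x_n$ of $K_N$ converge to the same simple stationary point process $\mathrm{Sine}_\beta$, of density $1/2\pi$ [15].
2. The eigenvectors are independent of the eigenvalues and Haar distributed. For $M=1$ and general $\beta$, the spectral weights are independent of the eigenvalues and Dirichlet distributed with parameter $b$ [9,13].
3. The normalized trace $s_N(z)$ of the Gaussian resolvent and its semicircle limit $s(z)$ satisfy $\langle|s_N-s|^2\rangle\le C/(N\,\mathrm{Im}\,z)^2$ near $X$ [16].

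By the first two facts, the polar parts of $K_N$ converge to $2\varphi_n\varphi_n^\dagger/(x_n-\zeta)$, with independent standard real, complex or quaternion Gaussian vectors $\varphi_n$. For $M=1$, $|\varphi_n|^2$ is a Porter–Thomas variable. Given the eigenvalues of $H$, the corner of the resolvent has mean $s_N$ and variance at most $C\,\mathrm{Im}\,s_N/(N\,\mathrm{Im}\,z)$. By the third fact, eq. (10) thus holds in the Gaussian model too.

The functions $S_N$ are bounded and analytic in the upper half-plane, hence tight. By eq. (10), every limit point $S$ corresponds to a Herglotz function $K$ with the polar parts just described, and with $K(iy)\to i$ in probability. The spectral measure fixes a Herglotz function up to a term $B+C\zeta$, and the condition at $i\infty$ fixes this term. Both models therefore converge in law to the same $K$.

The residues have rank one. Hence
$$\det[(1-A)K_N-i(1+A)]\prod_{|x_n|<l}(\zeta-x_n) \tag{12}$$
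is analytic in the strip $|\mathrm{Re}\,\zeta|<l$, and it converges there in law, locally uniformly. Its zeros are those of eq. (11). By Hurwitz's theorem they converge as a point process in the closed half-plane.

To pass to averages, consider the inner function $\Theta=\det(S_N-A)/\det(1-A^\dagger S_N)$. Let $n$ be the number of poles $x_n$ in $[-2l,2l]$. The eigenphases of $S_N$ increase along the real axis and cross zero exactly at the poles. Also $|\arg\det(1-A^\dagger S_N)|\le\pi M/2$. Thus $\arg\Theta$ grows by at most $2\pi(n+2M)$ over this interval. Each zero in $[-l,l]\times(0,l]$ contributes at least $\pi$, so there are at most $2n+4M$ such zeros.

The variables $n$ are uniformly integrable. In the Gaussian model this follows from the third fact. In the circular model it holds because their means equal the mean of the limit. This proves that the limit (3) exists, is common to both models, and depends on $X$ and the $\gamma_c$ only through the $\tau_c$.

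Apply the same argument to the limiting $K$, with diagonal $A$ varying in $[0,1]^M$. It shows that $\Phi$ is continuous for $y\ge0$ and $1\le\tau_c\le\infty$. If $A_{cc}=1$, expression (12) reduces to the one with channel $c$ removed. Hence
$$\Phi(0;\tau)=0,\qquad\Phi^{(M)}\big|_{\tau_c=\infty}=\Phi^{(M-1)},\qquad\Phi^{(0)}=y, \tag{13}$$
where the superscript counts open channels.

In the circular model, $\Theta$ is a Blaschke product in $w$ of degree $N$, since it winds as often as $\det S_N$. Let $\nu_N$ be the mean empirical distribution of the numbers $-N\ln|w_k|$ over its zeros, and define $\Phi_N$ from $\nu_N$ as in eq. (4). Then $0\le\Phi_N\le y$, the function $\Phi_N$ is 1-Lipschitz in $y$, and $\Phi_N\to\Phi$ pointwise. For a random $Z$ with rotation invariant law, $\langle\ln|\det(1-A^\dagger Z)|\rangle=0$ by the mean value property. Jensen's formula and shift invariance therefore give
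$$\Phi_N(y;A)-y=\langle\ell(S_N(iy),A)\rangle=\langle\ln|\det(S_N(iy)-A)|\rangle . \tag{14}$$
Relations of this type between widths and absorption are known [17].

If all $T_c<1$, evaluating $\Theta$ at $w=0$ shows that $\nu_N$ has mean
$$m(\tau)=-\ln|\det A|=-\tfrac12\sum_c\ln(1-T_c). \tag{15}$$
Moreover, by eq. (14),
$$\int(t-y)_+\,\nu_N(dt)=\langle\ln|\det(1-A^{-1}S_N(iy))|\rangle\le M\|A^{-1}\|\,\langle\|S_N(iy)\|\rangle .$$
By eq. (10), $\nu$ is then a probability distribution with mean $m(\tau)$. This is the Moldauer–Simonius relation [18]. The variable $Y$ of eq. (2) has the same mean.

Now take $w=e^{-\varepsilon}$ and insert eq. (8) into eq. (14). The invariance of $\ell$ allows us to move the random automorphism from $S$ to $A$:
$$\langle\ln|\det(S_N-wA)|\rangle=-M\varepsilon+\langle\ell(S_{N-M},\mathcal M_{-\alpha}(A))\rangle .$$
The matrices $\mathcal M_{-\alpha}(A)$ and $\mathcal M_A(-\alpha)$ have the same singular values. With $P_NF(A)=\langle F(\mathcal M_A(\alpha))\rangle$ we obtain the exact recursion
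$$\Phi_N(N\varepsilon;e^{-\varepsilon}A)=(P_N\Phi_{N-M})\big((N-M)\varepsilon;A\big). \tag{16}$$

The kernel of $P_N$ with respect to the invariant measure $\mu$ on $\mathcal B$ depends only on the singular values of $\mathcal M_{-A}(Z)$, so it is symmetric. For smooth $\chi$ of compact support, Taylor's formula and eq. (9) give
$$P_N\chi=\chi+\frac{L\chi}{bN}+O(N^{-3/2}).$$
Indeed, rotation invariance makes the second order term a multiple of $L\chi$. The multiple is fixed at $A=0$, where $\sum_c(\tau_c-1)\simeq2\,\mathrm{Tr}A^\dagger A$ and $L\sum_c\tau_c=2d$. The error estimate also holds in $L^1(\mu)$, because by symmetry and eq. (9) the mass sent outside a fixed neighbourhood of the support is $O(N^{-2})$.

Let $\chi(y,A)$ be smooth and compactly supported in $(0,\infty)\times\mathcal B$. Multiply eq. (16) by $\chi(N\varepsilon,A)$, integrate over $\mu$ and sum over $N$. Move the dilation, the operator $P_N$ and the shift of $N$ onto $\chi$. With $D^*$ the adjoint of $D$, this gives
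$$\varepsilon\sum_N\int\Phi_N(N\varepsilon;A)\Big[D^*\chi+M\partial_y\chi+\frac{L\chi}{by}\Big]_{y=N\varepsilon}d\mu=O(\varepsilon^{1/2}).$$
Letting $\varepsilon\to0$, we find that $\Phi$ is a weak solution of a parabolic equation with smooth coefficients. Such solutions are smooth, and we arrive at our first result.

**Theorem 1.** *Let $\beta\in\{1,2,4\}$ and $M\ge1$, or let $\beta>0$ and $M=1$. Then $\Phi$ is smooth on $(0,\infty)\times\mathcal B$, obeys the conditions (13), and satisfies*
$$\boxed{\;L\Phi=\frac\beta2\,y\Big[M\frac{\partial}{\partial y}-\sum_c(\tau_c^2-1)\frac{\partial}{\partial\tau_c}\Big]\Phi\;} \tag{17}$$

The operators (6) also govern reflection from an absorbing wire [19]. In eq. (17), however, their variables are the prescribed couplings of an ergodic cavity, and $\ln y$ plays the role of length. For one channel, the passage from eq. (8) to a hyperbolic diffusion is the mechanism behind [8,15].

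Write $\mathcal D=L+by(D-M\partial_y)$, so that $\mathcal D\Phi=0$. We need a comparison principle.

**Lemma.** *Let $F(y;\tau)$ be symmetric in the $\tau_c$, continuous for $y\ge0$ and $1<\tau_c\le\infty$, and bounded for bounded $y$. Suppose that $F\ge0$ at $y=0$ and when all channels are closed. Suppose also that, for each positive number of open channels, $F$ is smooth for $y>0$ and satisfies $\mathcal DF\le0$, with the operator for that number of channels. Then $F\ge0$. Moreover, $F>0$ wherever $y>0$ and $\mathcal DF<0$.*

*Proof.* We use induction on $M$. A smooth symmetric function of the $\tau_c$ is smooth in $A$ [20]. The function (15) is nonnegative, diverges as any $\tau_c\to1$, and satisfies $Lm=0$, $Dm=-M$. Thus $\mathcal D(F+\epsilon m)<0$ for $y>0$ and $\epsilon>0$.

Suppose that $F+\epsilon m$ has a negative minimum over $y\le y_0$. By the induction hypothesis, it is attained with $y>0$ and all $1<\tau_c<\infty$. At that point the gradient in $A$ vanishes, the Laplacian is nonnegative and the $y$-derivative is nonpositive. This gives $\mathcal D(F+\epsilon m)\ge0$, a contradiction. Letting $\epsilon\to0$ proves $F\ge0$. Finally, an interior zero of $F$ is a minimum, so $\mathcal DF\ge0$ there. ∎

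In particular, eqs. (13) and (17) determine $\Phi$ uniquely in this class.

We now insert the rule (2) into eq. (17). Put $\eta=by$, so that $\mathcal D=L+\eta D-bM\eta\,\partial_\eta$. For $\tau_c>1$ and fixed $u\in[-1,1]$, write
$$\Lambda(u)=bY=\sum_c\frac{G_c}{\tau_c+u},\qquad q=1-u^2,$$
where the $G_c=b\xi_c$ are standard gamma variables of shape $b$. The Laplace transform of $\Lambda$ is
$$\Pi=\langle e^{-k\Lambda}\rangle=\prod_c\Big(\frac{\tau_c+u}{\tau_c+p}\Big)^b,\qquad p=u+k .$$
Subscripts will denote partial derivatives in the variables $u,p$. A prime will denote the $u$-derivative at fixed $k$ or $\eta$, so that $\Pi'=\Pi_u+\Pi_p$.

With $a_c=1/(\tau_c+u)$ and $\tilde a_c=1/(\tau_c+p)$ we have
$$(\tau_c^2-1)\partial_c\Pi=b\,\Pi\,[k-qa_c-(p^2-1)\tilde a_c].$$
Use $a_c-\tilde a_c=ka_c\tilde a_c$ and $(a_c-a_{c'})/(\tau_c-\tau_{c'})=-a_ca_{c'}$, together with the same identity for $\tilde a$. Then eq. (6) yields
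$$\begin{aligned}D\Pi&=bMk\,\Pi-q\Pi_u+(p^2-1)\Pi_p,\\ L\Pi&=q\Pi_{uu}+(p^2-1)\Pi_{pp}+\frac{2(1-up)}k\,\Pi'+r,\end{aligned} \tag{18}$$
where
$$r=2b(1-b)\,k\,\Pi\sum_c(1+u\tau_c)a_c^2\tilde a_c=(1-b)\,k\,\langle(q\Lambda')'e^{-k\Lambda}\rangle . \tag{19}$$
The second form of $r$ follows from $\langle G_ca_ce^{-k\Lambda}\rangle=b\tilde a_c\Pi$ and $(qa_c^2)'=-2(1+u\tau_c)a_c^3$.

On Laplace transforms in $\eta$, the operator $\mathcal D$ acts as $L+\partial_k\circ(bMk-D)$. Since $(1-up)/k=q/k-u=p-(p^2-1)/k$, eq. (18) shows that it sends $k^{-j}\Pi$ to
$$k^{-j}\Big\{(q\Pi_u)'+\frac{2-j}k\big[q\Pi_u-(p^2-1)\Pi_p\big]+r\Big\}. \tag{20}$$
The transform of $b\Phi^*$ is $\frac12\int_{-1}^1k^{-2}\Pi\,du$. For $j=2$ the middle term of eq. (20) is absent. The first term integrates to zero, because $q(\pm1)=0$. Integrating $r$ by parts and inverting the transform, we get
$$\mathcal D(b\Phi^*)=\frac{1-b}2\int_{-1}^1q\,\big\langle\Lambda'^2\,\delta(\eta-\Lambda)\big\rangle\,du . \tag{21}$$
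The integral is strictly positive for $\eta>0$, and $\Phi^*$ obeys the conditions (13). We may therefore apply the Lemma to $\pm(\Phi-\Phi^*)$.

**Theorem 2.** *In the setting of Theorem 1, let all $0<T_c<1$. Then for every $y>0$,*
$$\Phi>\Phi^*\ \text{ if }\beta<2,\qquad\Phi=\Phi^*\ \text{ if }\beta=2,\qquad\Phi<\Phi^*\ \text{ if }\beta>2. \tag{22}$$
*The non-strict relations remain true when some $T_c=1$. For all $0<T_c<1$ and every convex function $F$,*
$$\langle F\rangle_{\rm GSE}\le\langle F\rangle^*_{4}\le\langle F\rangle_{\rm GUE}\le\langle F\rangle_1^*\le\langle F\rangle_{\rm GOE}, \tag{23}$$
*where $\langle F\rangle^*_\beta$ is the mean of $F(Y)$ under the rule (2), at the same $M$ and $T_c$.*

The extension to $T_c=1$ holds by continuity. To obtain eq. (23), recall that $\nu$ and the law of $Y$ have the same mass and mean. Every convex function is an increasing limit of sums of an affine function and positive multiples of functions $t\mapsto(y-t)_+$. So eq. (22) gives the two outer inequalities. The inner ones follow from Jensen's inequality, since a Porter–Thomas variable of index $2\beta$ is the average of two independent ones of index $\beta$.

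It remains to determine how large the error of the original conjecture can be. Set $\beta=1$, and let $\sigma(\eta,u)=\mathrm{Prob}(\Lambda(u)\le\eta)$. Then $\sigma'=\langle|\Lambda'|\delta(\eta-\Lambda)\rangle\ge0$, and $\sigma$ has transform $\Pi/k$. For $j=1$, expression (20) equals $(q\Pi')'/k-q\,\partial_k(\Pi'/k)-\partial_k\Pi+r/k$. Hence
$$\mathcal D\sigma=(q\sigma')'+\eta q\sigma'+\eta\,\partial_\eta\sigma+\tfrac12\langle(q\Lambda')'\delta(\eta-\Lambda)\rangle . \tag{24}$$
The third term is nonnegative. The last is at least $-\frac12(1-u)\sigma'$, because $(q\Lambda')'=q\Lambda''+2u|\Lambda'|\ge-(1-u)|\Lambda'|$.

Introduce
$$g(t)=\frac14\int_0^\infty\frac{e^{-ts}\,ds}{\sqrt{1+s}},\qquad f(t)=\int_0^tg(s)\,ds .$$
Then $g=O(t^{-1/2})$ as $t\to0$, and integration by parts gives $t(g-dg/dt)-g/2=1/4$. Define
$$h=\int_{-1}^1\omega\,(1-\sigma)\,du,\qquad\omega=\eta\,g(t),\quad t=\eta(1+u).$$
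We have $\partial_\eta\omega=[(1+u)g]'$, and $1-\sigma$ is nonnegative and decreasing in $u$. Hence $\int(1-\sigma)\,\partial_\eta\omega\,du\ge0$. Using eq. (24) and integrating its first term by parts, we find
$$-\mathcal Dh\ge\int_{-1}^1\omega\,\mathcal D\sigma\,du\ge\eta\int_{-1}^1(1-u)\Big[t\Big(g-\frac{dg}{dt}\Big)-\frac g2\Big]\sigma'\,du=\frac\eta4\int_{-1}^1(1-u)\,\sigma'\,du .$$
Since $(1+u)|\Lambda'|\le\Lambda$, the last expression dominates the right side of eq. (21). The Lemma, applied to $\Phi^*+2h-\Phi$, gives
$$\Phi\le\Phi^*+2h. \tag{25}$$

The event $\Lambda(u)>\eta$ implies $t<\sum_cG_c$. With $\psi$ the digamma function, it follows that
$$h\le\Big\langle f\Big(\sum_cG_c\Big)\Big\rangle=\frac14\int_0^\infty\frac{1-(1+s)^{-M/2}}{s\sqrt{1+s}}\,ds=\frac14\Big[\psi\Big(\frac{M+1}2\Big)-\psi\Big(\frac12\Big)\Big]. \tag{26}$$
The bracket equals $\ln4$ at $M=1$. It is at most $\ln4M$ in general, because $\psi'(x+\frac12)<1/x$.

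For a bound in the other direction, we take equivalent channels close to perfect coupling: $A=\theta/\sqrt y$ with fixed $\theta>0$ and $y\to\infty$. Average eq. (14) over the phase of $A$ and let $N\to\infty$. This gives
$$\Phi-y+\frac M2\ln y=\Big\langle\sum_j\ln\max(|\lambda_j|,\theta)\Big\rangle, \tag{27}$$
where the $\lambda_j$ are the eigenvalues of $\sqrt y\,S(iy)$.

The characterization of $K$ above and the local law [16] imply
$$\frac{\sqrt y}{2i}\,[K(iy)-i]=\sum_nc_n(\varphi_n\varphi_n^T-1)+o(1),\qquad c_n=\frac{\sqrt y}{i(x_n-iy)},$$
with an error that vanishes in probability. We have $|c_n|\le y^{-1/2}$. Since the levels have density $1/2\pi$, we also have $\sum|c_n|^2\to\frac12$ and $\sum c_n^2\to0$. By the central limit theorem, applied at fixed levels, $\sqrt y\,S(iy)$ converges to a complex symmetric matrix $Z$ with density proportional to $e^{-\mathrm{Tr}Z^\dagger Z}$.

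The eigenvalues $R_c$ of $Z^\dagger Z$ have joint density proportional to $\prod_{c<c'}|R_c-R_{c'}|\,e^{-\sum R_c}$. By Fatou's lemma and the Laguerre form of Selberg's integral, the lower limit of eq. (27) is at least
$$\langle\ln|\det Z|\rangle=\frac12\sum_{j=0}^{M-1}\psi(1+j/2).$$

On the other hand, with $\xi=\sum_c\xi_c$,
$$y-\Phi^*=\frac12\int_{\tau-1}^{\tau+1}\langle\min(y,\xi/s)\rangle\,ds .$$
At $\tau=1$ this equals $\frac M2[1+\ln y-\psi(1+M/2)]+o(1)$. At our value of $\tau$ it is smaller by at most $y(\tau-1)/2$, which tends to $\theta^2$. Letting $\theta\to0$, we obtain
$$\sup(\Phi-\Phi^*)\ge\kappa_M=\frac12\Big[\sum_{j=0}^{M-1}\psi\Big(1+\frac j2\Big)+M-M\psi\Big(1+\frac M2\Big)\Big].$$
Here $\kappa_0=0$ and
$$\kappa_n-\kappa_{n-1}=\frac n2\int_0^1t^{n-1}\frac{1-t}{1+t}\,dt\ge\frac1{4(n+1)} .$$
Summing over $n$, and recalling eqs. (25) and (26), we reach the last result.

**Theorem 3.** *For the GOE and every $M\ge1$,*
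$$\frac14\ln\Big(1+\frac M2\Big)\le\sup_{y\ge0,\ 0<T_c\le1}(\Phi-\Phi^*)\le\frac12\ln4M . \tag{28}$$
*The lower bound holds already within the family of equivalent channels.*

The closed formula of [6] for $M=2$, $T=1$ provides an independent check. In our units it reads $\rho(y)=[y-1+(y+1)e^{-2y}]/y^3$. It gives
$$\lim_{y\to\infty}(\Phi-\Phi^*)=\int_0^\infty\Big[\frac{1-e^{-2t}}{2t^2}-\frac{e^{-t}}t\Big]dt=1-\ln2,$$
which is exactly $\kappa_2$.

Several consequences follow when all $T_c<1$. For equivalent channels, taking $F=y^2$ gives
$$\langle y^2\rangle_{\rm GSE}<\frac{M(M+\frac12)}{\tau^2-1},\qquad\langle y^2\rangle_{\rm GOE}>\frac{M(M+2)}{\tau^2-1}. \tag{29}$$
These are strict because the difference of second moments is $2\int(\Phi-\Phi^*)\,dy$. Taking $F=1/y$ bounds the mean lifetime: $\langle1/y\rangle_{\rm GOE}\ge\tau/(M-2)$ for $M\ge3$. For arbitrary channels, eq. (23) shows that passing from the GOE to the GUE at fixed $T_c$ preserves the mean width but lowers $\langle e^{-\Gamma t}\rangle$ at every $t>0$.

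In the same range of couplings, eq. (28) bounds the error of the $M/2$ rule for any bounded smooth observable $F$ by $\frac12\ln(4M)\int|F''|\,dy$. For an observable varying on the natural scale $y\sim M$, this is $O(M^{-1}\ln M)$, uniformly in the couplings. The rule also gives the correct exponential decay of the tail. Indeed, $h\le f(2\eta)\,\mathrm{Prob}(\Lambda(-1)>\eta)$, so eqs. (22) and (25) imply
$$\lim_{y\to\infty}\frac1y\ln\int(t-y)_+\,\nu(dt)=-\frac12\big(\min_c\tau_c-1\big).$$

For a single channel, the ordering of the symmetry classes extends to all real indices. By eq. (14), $\Phi$ is subharmonic in $A$, and for $M=1$ the operator $L$ does not depend on $\beta$. For $\beta<\beta'$, eq. (17) therefore gives
$$\mathcal D_\beta(\Phi_\beta-\Phi_{\beta'})=-(1-\beta/\beta')\,L\Phi_{\beta'}\le0 .$$
By the Lemma, at any fixed $T<1$ the mean of every convex function of the width is nonincreasing in $\beta>0$.

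All these statements concern the mean density of resonances in the random matrix models above, and eq. (17) says nothing about correlations between resonances. The GOE inequality in eq. (29), combined with eq. (15), may be the easiest to test in a microwave cavity. It bounds the variance of the widths from below in terms of $M$ and $T$ alone, and uniform absorption does not change that variance.

---

**References**

[1] Y. V. Fyodorov and D. V. Savin, *Random matrix theory for chaotic wave scattering and transport*, arXiv:2606.10957.

[2] C. E. Porter and R. G. Thomas, Phys. Rev. **104**, 483 (1956); Y. Alhassid and C. H. Lewenkopf, Phys. Rev. Lett. **75**, 3922 (1995).

[3] Y. V. Fyodorov and H.-J. Sommers, JETP Lett. **63**, 1026 (1996); arXiv:cond-mat/9507117.

[4] Y. V. Fyodorov and H.-J. Sommers, J. Math. Phys. **38**, 1918 (1997); Y. V. Fyodorov and B. A. Khoruzhenko, Phys. Rev. Lett. **83**, 65 (1999). The equality for $\beta=2$ in Theorem 2 recovers the result of these papers and of [3].

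[5] S. Albeverio, F. Haake, P. Kurasov, M. Kuś and P. Šeba, J. Math. Phys. **37**, 4888 (1996).

[6] H.-J. Sommers, Y. V. Fyodorov and M. Titov, J. Phys. A **32**, L77 (1999); arXiv:chao-dyn/9807015.

[7] Y. V. Fyodorov and D. V. Savin, EPL **110**, 40006 (2015).

[8] R. Killip and R. Kozhan, Commun. Math. Phys. **349**, 991 (2017); Y. Li and B. Valkó, *Edge limits of truncated circular beta ensembles*, arXiv:2310.14995.

[9] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002).

[10] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, Providence, 1963).

[11] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra and N. Kumar, Ann. Phys. **181**, 290 (1988). For the identification with the radial Laplacian, see A. Hüffmann, J. Phys. A **23**, 5733 (1990).

[12] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997). For energy-dependent models of the form (7), see P. W. Brouwer and M. Büttiker, Europhys. Lett. **37**, 441 (1997).

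[13] R. Killip and I. Nenciu, Int. Math. Res. Not. **2004**, 2665.

[14] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[15] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009); B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009); F. Nakano, J. Stat. Phys. **156**, 66 (2014).

[16] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[17] Y. V. Fyodorov, M. A. Skvortsov and K. S. Tikhonov, *Resonances in a single-lead reflection from a disordered medium: σ-model approach*, arXiv:2211.03376, and references therein.

[18] P. A. Moldauer, Phys. Rev. **157**, 907 (1967); M. Simonius, Phys. Lett. B **52**, 279 (1974).

[19] C. W. J. Beenakker, J. C. J. Paasschens and P. W. Brouwer, Phys. Rev. Lett. **76**, 1368 (1996).

[20] G. Glaeser, Ann. Math. **77**, 193 (1963): a smooth symmetric function is a smooth function of the elementary symmetric polynomials.
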